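# The average number of iterations of the spectral simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract** We find the average number of iterations of the spectral simplex method on dense random product families of $d\times d$ matrices. Each row is chosen from $n$ vectors whose entries are independent and have a common bounded density on $[0,1]$. The number $n\ge2$ may be as large as $\exp(d^{\kappa})$ for a small $\kappa>0$. It is proved that, as $d\to\infty$, the method with the smallest index rule makes $\big(1-\frac1n+\frac12\gamma\mu_n^2+o(1)\big)d$ iterations, in mean and in probability, for both maximizing and minimizing the spectral radius. Here $\gamma$ is the Gini coefficient of the entries, and $\mu_n$ is the expected maximum of $n$ independent standard normal variables. The formula agrees with the published numerical statistics. Its last term comes from a small set of rows that are corrected many times. We show that this term disappears when the rows are scanned cyclically, and that the cyclic rule is asymptotically optimal in this model among all one-row rules.

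**Keywords** Spectral radius · Nonnegative matrix · Product family · Pivoting rule · Average-case complexity · Gini coefficient

**Mathematics Subject Classification** 15B48 · 90C26 · 68Q87

## 1 Introduction

We study the running time of an algorithm that optimizes the spectral radius of a nonnegative matrix whose rows can be chosen independently of one another.

**Definition 1** Given finite *uncertainty sets* $\mathcal F_1,\dots,\mathcal F_d\subset\mathbb R^d_+$, the *product family* $\mathcal A=\mathcal F_1\times\dots\times\mathcal F_d$ consists of the matrices whose $i$th row lies in $\mathcal F_i$ for every $i$.

The spectral simplex method was proposed by Nesterov and Protasov [12] and developed by Protasov [14]. It computes the leading eigenvector $v$ of the current matrix and finds the first row whose scalar product with $v$ can be improved within its uncertainty set. That row is replaced by the best one, and the procedure is repeated. This way of choosing the row is called the *smallest index rule*.

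Table 1 of [14] lists the numbers of iterations for sets $\mathcal F_i$ of $n$ random vectors. They are nearly proportional to $d$, with a coefficient that grows slowly in $n$. For $d=500$, the method takes 274 iterations when $n=2$ and 1034 when $n=100$. The questions posed in [14] concern the worst case. We ask instead: *what law does this table follow?*

The aim of this paper is to find that law. For independent entries with a common bounded density on $[0,1]$, the number of iterations is asymptotic to $c_nd$, where

$$c_n=1-\frac1n+\frac{\gamma\,\mu_n^2}{2}. \tag{1}$$

Here $\gamma$ is the Gini coefficient of an entry, and $\mu_n$ is the expected maximum of $n$ independent standard normal variables. For the uniform distribution, $\gamma=1/3$ and $c_2=\frac12+\frac1{6\pi}$. The formula predicts 278 and 1020 iterations in the two examples above. The term $1-1/n$ is the proportion of initial rows that are wrong. The last term counts repeated corrections, which affect only about $\sqrt d$ rows but take a positive share of the total time.

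To our knowledge, no average-case estimate for this method has been published. Akian, Gaubert, Grand-Clément and Guillaud [3] solved the optimization problem in polynomial time by the ellipsoid method and compared the spectral simplex method with policy iteration experimentally. Cvetković and Protasov [7] proved a linear rate of convergence for positive families. For Markov decision processes, the analogous index rule can take exponential time [11], even after random perturbations of the data [6]. On the other hand, polynomial average or smoothed bounds are known for other pivoting algorithms in linear programming [2, 5] and for policy iteration in deterministic games [10]. We obtain the exact leading term for the rule of [14], with estimates for the error and the variance.

Several of our tools are borrowed. Approximating a Perron vector by row sums is classical, see [8]. Deleting one element to gain independence is the idea behind the sampling lemma [9], the gap estimates of [4], and leave-one-out analysis of eigenvectors [1]. The new step is to count the corrections of a row as level crossings of a random walk.

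Section 2 states the main result, and Sect. 3 collects auxiliary facts. The maximization and minimization problems are treated in Sects. 4 and 5. Section 6 deals with the cyclic rule. In Sect. 7 we compare formula (1) with the numerical results of [14].

We write $(\cdot,\cdot)$ for the scalar product, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. The vector of ones is $e$, the matrix of ones is $E$, and $\Pi$ is the orthogonal projection onto $e^\perp$. Leading eigenvectors are normalized by $(v,e)=d$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2 Statement of the problem

### 2.1 Definitions and notation

Let $\xi$ be a random variable with values in $[0,1]$ and a bounded density, and let $\xi'$ be an independent copy of it. We put

$$m=\mathbb E\xi,\qquad \sigma^2=\operatorname{Var}\xi,\qquad \gamma=\frac{\mathbb E|\xi-\xi'|}{2m}.$$

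Let $\mathcal F_i=\{a_{i,1},\dots,a_{i,n}\}$, where all $nd^2$ entries are independent copies of $\xi$. A pair $p=(i,s)$ is called an *option* of row $i$, and $a_p(u)$ is the $u$th entry of $a_p$. The method starts at the matrix $A_0$ with rows $a_{i,1}$. By symmetry, any start chosen independently of the entries is equivalent to this one. Let $N$ be the number of replacements made under the smallest index rule, so that $N+1$ eigenvectors are computed.

Almost surely all matrices of $\mathcal A$ are positive. We use two facts about positive product families [14, Proposition 1 and Lemma 2]. Increasing the scalar product of one row with the leading eigenvector strictly increases the spectral radius. A matrix has the maximal spectral radius if and only if no such replacement is possible. The same holds for decreasing and for the minimum.

### 2.2 The main result

**Theorem 1** *There are positive constants $\kappa,C,d_0$, depending only on the distribution of $\xi$, such that for $d\ge d_0$ and $2\le n\le\exp(d^\kappa)$,*

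$$|\mathbb EN-c_nd|\le d^{1/2}(\ln nd)^C,\qquad \operatorname{Var}N\le d^{3/2}(\ln nd)^C .$$

*This holds for both the maximization and the minimization problem.*

We may decrease $\kappa$ so that $(\ln nd)^C\le d^{1/4}$. Since $\mu_n^2\sim2\ln n$ and $|\mathcal A|=n^d$, we obtain

**Corollary 1** *In the range of Theorem 1, $N/d-c_n\to0$ in $L^2$ as $d\to\infty$. If also $n\to\infty$, then $N/\ln|\mathcal A|\to\gamma$ in $L^2$.*

### 2.3 The idea of the proof

The following computation is informal. When row $t$ is improved for the first time, its sum grows on average by $\sigma\mu_n\sqrt d$. So the $t$th coordinate of the eigenvector grows by about $\delta=\sigma\mu_n/(m\sqrt d)$. In every earlier row, this shifts the difference between the scalar products of the two best options by $\delta(\xi-\xi')$. The positive part of the shift has mean $\gamma m\delta$, and the difference has density about $\mu_n/(\sigma\sqrt d)$ at zero. Hence the earlier row must be corrected with probability about $\gamma\mu_n^2/d$. Summing over $d^2/2$ pairs of rows gives the last term of (1).

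To make this rigorous, we have to handle the dependence of the eigenvector on the rows and show that one correction rarely causes another. We also have to bound the contribution of rare instances, for which the trivial estimate is only $N\le n^d$.

## 3 Auxiliary facts

In Sects. 3 and 4 we consider the maximization problem.

### 3.1 Conventions

The dimension $d$ is large, and $L$ is a parameter with $\ln(nd)\le L\le d^{\kappa_0}$. The letters $c,C$ denote positive constants that depend only on the distribution of $\xi$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le L^CY$, uniformly in all indices. Only finitely many such factors $L^C$ occur, and $\kappa_0$ is chosen so that all of them are below $d^{1/10}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. An intersection of $(nd)^C$ such events also holds w.o.p. For a random variable bounded by $(nd)^C$, an exceptional event of this kind changes the expectation by less than $(nd)^{-10}$, which we neglect.

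Put $b_p=a_p-me$ and call $(b_p,w)$ the *score* of $p$ at $w$. The method compares scores at the current eigenvector. Note that $|(b_p,w-w')|\le\|w-w'\|_1$. If $w$ is independent of $a_p$, then by Hoeffding's inequality,

$$|(b_p,w)|\le L\|w\|\quad\text{w.o.p.} \tag{2}$$

### 3.2 Stages of the algorithm

Let $\mathcal A_t\subset\mathcal A$ consist of the matrices that agree with $A_0$ in rows $t+1,\dots,d$.

**Lemma 1** *Almost surely every product subfamily of $\mathcal A$ has a unique optimal matrix. Let $A_t$ be the optimal matrix of $\mathcal A_t$ and $v_t$ its leading eigenvector.*

*(a) The method visits $A_0,A_1,\dots,A_d$ in this order (neighbours may coincide). Between $A_{t-1}$ and $A_t$ it stays in $\mathcal A_t$.*

*(b) Given the options used by $A_t$ and their entries, the unused options of rows $1,\dots,t$ are independent. Each is distributed as a random row conditioned to have a smaller score at $v_t$ than the used option of its row.*

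*Proof* Of two different options of one row, at least one is not used by a given matrix and is independent of it and of the other option. Hence almost surely there are no ties between scores at leading eigenvectors. Let $A,A'$ be optimal in one subfamily, $v$ the right leading eigenvector of $A$, and $u$ the left one of $A'$. Then $(A-A')v\ge0$ and $(u,(A-A')v)=0$. As there are no ties, $A=A'$.

The method changes a row with index above $t$ only when the first $t$ rows cannot be improved. Within $\mathcal A_t$ this happens only at $A_t$, which proves (a). The event that a prescribed choice of options is optimal in $\mathcal A_t$ is the intersection of the inequalities in (b). Each of them involves one unused option and the used rows. This proves (b). $\square$

The iterations between $A_{t-1}$ and $A_t$ form *stage $t$*. Let $M_t$ be their number, and let $\ell_t$ be the number of rows in which these two matrices differ.

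### 3.3 Perturbation of the leading eigenvector

Let $\mathcal E$ be the event that $\|A-mE\|\le L\sqrt d$ for all $A\in\mathcal A$. For a product subfamily $\mathcal B$, let $T_{\mathcal B}w$ be the vector whose $i$th entry is the largest score at $w$ among the options of row $i$ admitted in $\mathcal B$.

**Lemma 2** *The event $\mathcal E$ fails with probability at most $e^{-dL^2/3}$. On $\mathcal E$ the following hold.*

*(a) For every $A\in\mathcal A$ we have $|\rho(A)-md|\le L\sqrt d$, and the right and left leading eigenvectors of $A$ lie within distance $L^2$ of $e$.*

*(b) $\|T_{\mathcal B}w-T_{\mathcal B}w'\|\le L\sqrt d\,\|w-w'\|$.*

*(c) Let $v,v'$ be the leading eigenvectors of the optimal matrices of $\mathcal B,\mathcal B'$, and let $r=T_{\mathcal B}v'-T_{\mathcal B'}v'$. Then*

$$\Big\|v-v'-\frac{\Pi r}{md}\Big\|\lesssim d^{-3/2}\|r\|,\qquad \|v-v'\|_1\lesssim\frac{\|r\|_1}{d}. \tag{3}$$

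*Proof* Take a $\frac14$-net of at most $9^d$ points on the unit sphere. The norm of $B=A-mE$ is at most twice the maximum of $(x,By)$ over the net. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $n^d81^de^{-dL^2/2}\le e^{-dL^2/3}$.

(a) For $0\le\tau\le1$, the eigenvalues of $mE+\tau B$ lie within $L\sqrt d$ of $\{0,md\}$, since $E$ is symmetric. By continuity, exactly one eigenvalue of $A$ is close to $md$, and it is $\rho=\rho(A)$. Projecting $\rho v=md\,e+Bv$ gives $\rho(v-e)=\Pi Bv$, whence $\|v-e\|\le CL\le L^2$. The same applies to $A^T$.

(b) The $i$th entry of the difference is at most $|(b_p,w-w')|$ in modulus for some option $p$ of row $i$. These options form a matrix of $\mathcal A$.

(c) Let $\rho,\rho'$ be the two optimal values, and let $y=T_{\mathcal B}v-T_{\mathcal B'}v'$. Subtracting the equations $\rho v=md\,e+T_{\mathcal B}v$ and $\rho'v'=md\,e+T_{\mathcal B'}v'$, we get

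$$\rho-\rho'=(y,e)/d,\qquad \rho(v-v')=\Pi y-(\rho-\rho')(v'-e).$$

By (b), $\|y-r\|\lesssim\sqrt d\,\|v-v'\|$. Therefore

$$\|\rho(v-v')-\Pi r\|\lesssim\sqrt d\,\|v-v'\|+d^{-1/2}\|r\|.$$

This gives $\|v-v'\|\lesssim\|r\|/d$, and then the first bound in (3). The second follows from $\|\Pi r\|_1\le2\|r\|_1$ and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$. $\square$

### 3.4 Row sums

Let $\psi$ and $\Psi$ be the density and the distribution function of the normal law with mean $0$ and variance $\sigma^2d$.

**Lemma 3** *Let $w$ be a fixed vector with $\|w-e\|\le L^2$, and let $|y|\lesssim\sqrt d$. The density of $(b_p,w)$ at $y$ equals $\psi(y)\big(1+\tilde O(d^{-1/2})\big)$. The same is true for the conditional density given any one entry of $b_p$.*

The proof is in the Appendix.

Let $R_p=(b_p,e)$, and let $R_i^*$ be the largest of these sums over the options of row $i$. For an option $p$, let $p^-$ be the option with the largest sum among the *other* options of the same row. Put

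$$\delta_t=\frac{R_t^*-R_{t,1}}{md},\qquad \omega_p=\psi(R_{p^-}).$$

A number $y$ is called *regular* if $|y|\le L\sqrt d$ and $n\psi(y)\le L^4d^{-1/2}\Psi(y)$.

**Lemma 4** *(a) We have*

$$\mathbb E\delta_t=\frac{\sigma\mu_n}{m\sqrt d}+\tilde O\Big(\frac1d\Big),\qquad \mathbb E\omega_p=\frac{\mu_n}{n\sigma\sqrt d}+\tilde O\Big(\frac1{nd}\Big).$$

*W.o.p. $\delta_t\lesssim d^{-1/2}$ for all $t$, and $\sum_{t'<u\le t}\delta_u^2\ge c(t-t')/d$ whenever $t-t'\ge L^2$.*

*(b) W.o.p. all numbers within $\sqrt d/L$ of $R_i^*$ or of $R_{p^-}$ are regular. In particular, $\omega_p\lesssim1/(n\sqrt d)$.*

*(c) If $y$ is regular, $\|w-e\|\le L^2$, and $0<\eta\lesssim1$, then*

$$\mathbb P\big((b_p,w)\ge y-\eta\ \big|\ (b_p,w)\le y\big)\lesssim\frac{\eta}{n\sqrt d}.$$

The proof is in the Appendix.

### 3.5 Gaps

Fix $t$. The *gap* of an option of row $i\le t$ is the amount by which its score at $v_t$ falls short of the best score in that row. For $A\in\mathcal A_t$, the vector of gaps of its rows is $g(A)=(A_t-A)v_t\ge0$. Applying (3) to $\{A\}$ and $\mathcal A_t$, we obtain

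**Observation 1** *On $\mathcal E$, an option of row $i\le t$ that has the best score at the leading eigenvector of $A\in\mathcal A_t$ has gap $\tilde O(\|g(A)\|_1/d)$.*

Call row $i\le t$ *regular at stage $t$* if $\|v_t-e\|\le L^2$ and its best score at $v_t$ is regular. Let $K_t(\eta)$ be the number of options in regular rows that are not used by $A_t$ and have gap at most $\eta$. Suppose $\eta\lesssim1$. By Lemmas 1(b) and 4(c), given $A_t$, this number is a sum of at most $nd$ independent indicators, each of mean $\tilde O(\eta/(n\sqrt d))$. Hence, for every fixed $\lambda>0$,

$$\mathbb EK_t(\eta)\lesssim\eta\sqrt d,\qquad \mathbb Ee^{\lambda K_t(\eta)}\le\exp\tilde O(\eta\sqrt d). \tag{4}$$

## 4 Maximizing the spectral radius

### 4.1 Evolution of the scores

Let $D$ be a set of at most two options belonging to different rows. The *reduced instance* is obtained by deleting these options. If a deleted option $p$ is used by $A_0$, we put $a_{p^-}$ in its place. Denote by $v_t^D$ and $\delta_t^D$ the quantities $v_t$ and $\delta_t$ of the reduced instance. They do not depend on the vectors $a_p$, $p\in D$.

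**Lemma 5** *There is $\Lambda=L^C$ such that w.o.p. $|(b_q,v_t^D)-R_q|\le\Lambda/2$ for all $q,t,D$, including $D=\varnothing$.*

*Proof* By (2) and Lemma 2(a), w.o.p. all scores at all leading eigenvectors are $\tilde O(\sqrt d)$. Compare $\mathcal A_t$ with its reduced version. The vector $r$ in (3) has at most two nonzero entries, so $\|v_t-v_t^D\|_1\lesssim d^{-1/2}$. It therefore suffices to consider $D=\{q\}$. In this case (2) applies to $w=v_t^D-e$. $\square$

Fix this $\Lambda$. An option $p$ of row $i$ is a *contender* if $R_p\ge R_i^*-2\Lambda$. A row with at least two contenders is *contested*, and its contenders are *critical*. Equivalently, $p$ is critical if $|R_p-R_{p^-}|\le2\Lambda$. By Lemma 5, w.o.p. the first $t$ rows of $A_t$ are contenders, and they are all regular at stage $t$.

Condition on the option attaining $R_i^*$ and on this value. If the value is regular, then by Lemma 4(c) with $w=e$, the number of other sums above $R_i^*-4\Lambda$ is binomial with mean $\tilde O(d^{-1/2})$. Since the uncertainty sets are independent, we obtain

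**Observation 2** *W.o.p. every row has $\tilde O(1)$ contenders, $\tilde O(\sqrt d)$ rows are contested, and $\tilde O(1)$ rows have three options with sums at least $R_i^*-4\Lambda$.*

Let $I_p$ be the indicator of the event that $R_{p^-}$ exceeds by more than $2\Lambda$ the sums of all options of its row other than $p$ and $p^-$. It does not depend on $a_p$. The same argument gives $\mathbb P(I_p=0)\lesssim d^{-1/2}$.

For two options of one row, put $\Delta_{pq}(t)=(b_p-b_q,v_t)$.

**Lemma 6** *W.o.p. the following hold.*

*(a) If all options of $D$ are critical, then $\|v_t-v_t^D\|_1\lesssim1/d$ and $|\delta_t-\delta_t^D|\lesssim1/d$ for all $t$.*

*(b) If $p,q$ are critical options of row $i$ and $i\le t'<t$, then*

$$\Delta_{pq}(t)-\Delta_{pq}(t')=\sum_{t'<u\le t}\delta_u\big(a_p(u)-a_q(u)\big)+\tilde O\Big(\frac{\sqrt{t-t'}}{d}\Big). \tag{5}$$

*Proof* (a) By Lemma 5, the nonzero entries of $r$ in the previous proof are now at most $3\Lambda$ in modulus. Apply (3). The bound for $\delta_t$ follows from its definition.

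(b) Let $\delta$ be the vector with entries $\delta_u$ for $t'<u\le t$ and zeros elsewhere. Take $D=\{p\}$ and compare stages $t$ and $t'$ of the reduced instance. By Lemma 5, $r_u=md\,\delta_u+\tilde O(1)$ for $t'<u\le t$, and the other entries of $r$ vanish. Hence (3) gives

$$v_t^D-v_{t'}^D=\Pi\delta+w,\qquad \|w\|\lesssim\sqrt{t-t'}/d .$$

The vector $w$ is independent of $a_p$, so (2) applies to it. If $p$ is critical, then (a) yields

$$(b_p,v_t-v_{t'})=(b_p,\Pi\delta)+\tilde O(\sqrt{t-t'}/d).$$

The same holds for $q$. Finally, $(b_p-b_q,\Pi\delta)$ differs from the sum in (5) by $(R_p-R_q)(\delta,e)/d=\tilde O((t-t')d^{-3/2})$. $\square$

### 4.2 Repeated corrections of a row

For an option $p$ of row $i$, let $X_p$ be the number of stages $t>i$ such that $p$ is used by $A_t$ but not by $A_{t-1}$. Summing over the options of row $i$, we define

$$U_i=\sum_pX_p,\qquad V_i=\sum_pI_pX_p .$$

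We need the following bound [15, Theorem 1.2]: if $\zeta_j$ are independent and have densities bounded by $K$, then the density of $\sum w_j\zeta_j$ is bounded by $\sqrt2K/\|w\|$.

**Proposition 1** *W.o.p. $U_i\lesssim\sqrt d$ for all $i$.*

*Proof* For two options $p,q$ of row $i$, put $W_t=\sum_{i<u\le t}\delta_u(a_p(u)-a_q(u))$. Given the sets $\mathcal F_u$, $u>i$, this is a walk with independent increments. By Lemma 4(a) and the quoted bound, the density of $W_{t+k}-W_t$ is at most $C\sqrt{d/k}$ for $k\ge L^2$.

Fix an interval of length $\tilde O(d^{-1/2})$. From any time and position, the expected number of further visits to it is at most some $Q=\tilde O(\sqrt d)$. By Markov's inequality and the Markov property, more than $j(2Q+1)$ visits occur with probability at most $2^{-j}$. Take $j=\lceil L^2\rceil$ and cover the range of the walk by $\tilde O(d)$ intervals. We see that w.o.p. *every* interval of that length is visited $\tilde O(\sqrt d)$ times.

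Suppose $p$ replaces $q$ between $A_{t-1}$ and $A_t$. Then both options are critical, and $\Delta_{pq}$ changes sign. By (5), $|\Delta_{pq}(t)|\lesssim d^{-1/2}$, and so $W_t=-\Delta_{pq}(i)+\tilde O(d^{-1/2})$. Thus each pair contributes $\tilde O(\sqrt d)$ to $U_i$. By Observation 2, there are $\tilde O(1)$ pairs of critical options. $\square$

The next proposition is the main step.

**Proposition 2** *Let $\alpha_i=\gamma\mu_n^2(d-i)/d$. Then for all $i\ne j$,*

$$\mathbb EV_i=\alpha_i+\tilde O(d^{-1/2}),\qquad \mathbb EV_iV_j=\alpha_i\alpha_j+\tilde O(d^{-1/2}).$$

*Proof* Let $p$ be an option of row $i$. Take $D=\{p\}$ or $D=\{p,p'\}$, where $p'$ is an option of row $j$. For $t>i$, define

$$z_t=(b_p-b_{p^-},v^D_{t-1}),\qquad h_t=\delta_t^D\big(a_p(t)-a_{p^-}(t)\big).$$

For $\eta=L^C/d$ with $C$ large enough, put

$$Y_p=I_p\sum_{t>i}\mathbf 1\{-h_t<z_t\le0\},\qquad Z_p=\sum_{t>i}\big(\mathbf 1\{|z_t|\le\eta\}+\mathbf 1\{|z_t+h_t|\le\eta\}\big).$$

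*Step 1. Replacing $X_p$ by $Y_p$.* All statements in this step hold w.o.p. If $p$ is not critical, then $X_p=0$. Also $Y_p=0$, because $|z_t|>\Lambda>|h_t|$ by Lemma 5.

Suppose all options of $D$ are critical and $I_p=1$. Then $p$ and $p^-$ are the only contenders of row $i$. For $t\ge i$, the matrix $A_t$ uses $p$ precisely when $\Delta_{pp^-}(t)>0$. By Lemma 6,

$$|\Delta_{pp^-}(t-1)-z_t|\le\eta,\qquad |\Delta_{pp^-}(t)-z_t-h_t|\le\eta .$$

Hence $|I_pX_p-Y_p|\le Z_p$. This inequality is trivial if $I_p=0$. Thus, for $D=\{p\}$, it holds whether or not $p$ is critical. For $D=\{p,p'\}$, we get

$$|I_pX_p\,I_{p'}X_{p'}-Y_pY_{p'}|\le Z_pY_{p'}+Y_pZ_{p'}+Z_pZ_{p'}, \tag{6}$$

since both products on the left vanish unless both options are critical.

*Step 2. Conditional expectations.* Let $\mathcal G$ be generated by all the vectors $a_q$, $q\notin D$. W.o.p. $(b_{p^-},v^D_{t-1})=R_{p^-}+\tilde O(1)$. By Lemma 3, given $\mathcal G$ and $a_p(t)$, the density of $z_t$ on $[-1,1]$ is then $\omega_p(1+\tilde O(d^{-1/2}))$. Therefore, w.o.p.,

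$$\mathbb E[Z_p\mid\mathcal G]\lesssim d\eta\,\omega_p\lesssim\frac1{n\sqrt d},$$

$$\mathbb E[Y_p\mid\mathcal G]=I_p\omega_p\big(1+\tilde O(d^{-1/2})\big)\sum_{t>i}\delta_t^DH(a_{p^-}(t)),$$

where $H(x)=\mathbb E(\xi-x)^+$. Note that $\mathbb EH(\xi)=\gamma m$.

Replacing $\delta^D_t$ by $\delta_t$ changes at most one term of the sum, by $\tilde O(d^{-1/2})$. For each fixed option $q$ of row $i$, the variables $\delta_tH(a_q(t))$, $t>i$, are independent and w.o.p. $\tilde O(d^{-1/2})$. Truncate them at this level and apply Hoeffding's inequality and Lemma 4(a). W.o.p. their sum is $(d-i)\gamma\sigma\mu_n/\sqrt d+\tilde O(1)$ for all $q$, in particular for $q=p^-$. Consequently, w.o.p.,

$$\mathbb E[Y_p\mid\mathcal G]=\theta_p+\tilde O\Big(\frac1{n\sqrt d}\Big),\qquad \theta_p=I_p\omega_p\frac{(d-i)\gamma\sigma\mu_n}{\sqrt d}\lesssim\frac1n .$$

The variable $\theta_p$ depends only on $\mathcal F_i$. By Lemma 4(a),(b) and the bound on $\mathbb P(I_p=0)$, we have $\mathbb E\theta_p=\alpha_i/n+\tilde O(1/(n\sqrt d))$.

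*Step 3. Summation.* Taking $D=\{p\}$ and summing over the $n$ options gives the formula for $\mathbb EV_i$. For $D=\{p,p'\}$, the pairs $(Y_p,Z_p)$ and $(Y_{p'},Z_{p'})$ are conditionally independent given $\mathcal G$. Moreover, $\theta_p$ and $\theta_{p'}$ are independent. So (6) yields

$$\mathbb E\,I_pX_p\,I_{p'}X_{p'}=\frac{\alpha_i\alpha_j}{n^2}+\tilde O\Big(\frac1{n^2\sqrt d}\Big).$$

It remains to sum over the $n^2$ pairs. $\square$

### 4.3 Iterations inside a stage

So far we have only compared the end points of the stages. We now show that the method makes few detours between them.

**Proposition 3** *There is an event $\Omega$, holding w.o.p., such that $\mathbb E\big[(M_t-\ell_t)^2\mathbf 1_\Omega\big]\lesssim1/d$ for all $t$.*

*Proof* The event $\Omega$ is the intersection of the events used below. Suppose stage $t$ is nonempty. Its first iteration replaces row $t$ and produces a matrix $A'$ whose first $t$ rows have the best scores at $v_{t-1}$. By (3), w.o.p. $\|v_t-v_{t-1}\|_1\lesssim d^{-1/2}$. Hence all gaps of $A'$ are at most some deterministic $\eta_1=\tilde O(d^{-1/2})$. W.o.p. the first $t$ rows are regular, and $K_t(\eta_1)\lesssim1$ by (4).

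If all gaps of the current matrix $A$ are at most $\eta_1$, then $\|g(A)\|_1\le\eta_1K_t(\eta_1)$. By Observation 1, the next option to be installed has gap at most some deterministic $\eta_2=\tilde O(d^{-3/2})$, and $\eta_2\le\eta_1$. By induction, this is true at all iterations after the first.

Consequently, at most $K_t(\eta_1)$ of these iterations remove an option with gap above $\eta_2$. Between two such iterations, only options with gaps at most $\eta_2$ are exchanged. The matrices never repeat, so there are at most $2^{K_t(\eta_2)}$ of them. Thus $M_t\lesssim2^{K_t(\eta_2)}$.

Let $K$ count the unused options in regular rows that either have gap at most $\eta_2$, or belong to row $t$ and have gap at most $\eta_1$. If $K=0$, then every iteration installs a row of $A_t$, and so $M_t=\ell_t$. Hence $0\le M_t-\ell_t\lesssim2^K-1$ on $\Omega$. Given $A_t$, the variable $K$ is a sum of independent indicators with total mean

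$$\tilde O(\eta_2\sqrt d+\eta_1/\sqrt d)=\tilde O(1/d).$$

Therefore $\mathbb E(2^K-1)^2\le\mathbb E4^K-1\lesssim1/d$. $\square$

The exceptional instances are controlled by a rough bound.

**Proposition 4** *There is a constant $C_0\ge1$ such that $\mathbb EN^4\le\exp\big((\ln nd)^{C_0}\big)$.*

The proof is in the Appendix.

### 4.4 Proof of Theorem 1 for the maximization problem

Set $L=(\ln nd)^{C_0}$. This is admissible if $\kappa<\kappa_0/C_0$. We have $\sum_t\ell_t=\ell+\sum_iU_i$, where $\ell$ is the number of indices $t$ for which $A_t$ does not use the option $(t,1)$.

W.o.p., if row $t$ is not contested, it is counted in $\ell$ precisely when $R_{t,1}\ne R_t^*$. These events are independent and have probability $1-1/n$. By Observation 2 and Hoeffding's inequality, w.o.p. $\ell=(1-1/n)d+\tilde O(\sqrt d)$.

Further, w.o.p. $U_i\ne V_i$ only in rows having three options with sums at least $R_i^*-4\Lambda$. By Observation 2 and Proposition 1, w.o.p. $\sum_i(U_i-V_i)\lesssim\sqrt d$. Write

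$$N=\Big(1-\frac1n\Big)d+\sum_iV_i+\varepsilon .$$

By Proposition 3 and the triangle inequality in $L^2$, we have $\mathbb E\varepsilon^2\mathbf 1_{\Omega'}\lesssim d$ for an event $\Omega'$ holding w.o.p. Outside $\Omega'$ we use $|\varepsilon|\le N+2d^2$, Proposition 4 and the Cauchy–Schwarz inequality. The contribution to $\mathbb E\varepsilon^2$ is at most $e^{CL-cL^2}$. Thus $\mathbb E\varepsilon^2\lesssim d$.

Proposition 2 gives $\mathbb E\sum_iV_i=\frac12\gamma\mu_n^2d+\tilde O(\sqrt d)$ and $\operatorname{Cov}(V_i,V_j)=\tilde O(d^{-1/2})$ for $i\neq j$. By Proposition 1, $\mathbb EV_i^2\lesssim\sqrt d$. Hence $\operatorname{Var}\sum_iV_i\lesssim d^{3/2}$, and both assertions follow. $\square$

## 5 Minimizing the spectral radius

For the minimization problem we put $b_p=me-a_p$, so that the method again maximizes scores. The definitions of $R_p$, $\delta_t$ and of the gaps in terms of scores are kept. The eigenvector equation becomes $\rho v=md\,e-T_{\mathcal B}v$, and $\Pi r$ in (3) changes its sign. In Lemma 6(b) this sign cancels the sign of $b_p$, so formula (5) holds exactly as written. The vector of gaps is now $(A-A_t)v_t$, and in the proof of Proposition 4 the difference $\rho(A_t)-\rho(A)$ is replaced by $\rho(A)-\rho(A_t)$. Nothing else changes, because no symmetry of $\xi$ was used. This completes the proof of Theorem 1.

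## 6 The cyclic rule

The last term in (1) arises because the search returns to the first row after every replacement. Under the *cyclic rule*, the rows are examined in the order $1,\dots,d,1,\dots,d,\dots$, and each is replaced by the best option at the current eigenvector, if that is an improvement.

**Theorem 2** *Under the assumptions of Theorem 1, for suitable $\kappa,C,d_0$, the following holds for either problem with probability at least $1-d^{-1/2}(\ln nd)^C$. The number of replacements made by the cyclic rule, and the least number of one-row replacements leading from $A_0$ to the optimal matrix, both differ from $(1-1/n)d$ by at most $d^{1/2}(\ln nd)^C$.*

*Proof* Take $L=\ln nd$. W.o.p. the matrix $A_d$ consists of contenders. As in Sect. 4.4, any such matrix differs from $A_0$ in $(1-1/n)d+\tilde O(\sqrt d)$ rows. This gives the assertion on the least number of replacements.

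Suppose the current matrix $A$ lies in $\mathcal A_t$ and its first $t$ rows are contenders. Then it differs from $A_t$ only in the $\tilde O(\sqrt d)$ contested rows, with gaps at most $3\Lambda$. By (3), its eigenvector is within $\tilde O(d^{-1/2})$ of $v_t$ in the norm $\|\cdot\|_1$. By Lemma 5, the option chosen next is again a contender. By induction, the first sweep puts a contender in every row, and each later sweep makes $\tilde O(\sqrt d)$ replacements.

Suppose that at the start of a later sweep all gaps at $v_d$ are at most $\eta$. By Observation 1 and induction along the sweep, each examined row is left with gap $\tilde O(\eta d^{-1/2})$. Starting from $\eta=3\Lambda$, we see that after the third sweep all gaps are $\tilde O(1/d)$. By (4), with probability $1-\tilde O(d^{-1/2})$ no option unused by $A_d$ has so small a gap. In that case the current matrix is $A_d$. $\square$

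Thus, in this model, the smallest index rule exceeds the shortest path by the asymptotic factor $c_n/(1-1/n)$, which grows like $\gamma\ln n$.

## 7 Numerical results

We compare $1+c_nd$ with the statistics in [14, Table 1]. There the entries are uniform on $[0,1]$, and each figure is the mean of five runs. No parameter is fitted.

**Table 1** The number of iterations: observed in [14] / predicted by (1)

| | $n=2$ | $n=5$ | $n=10$ | $n=50$ | $n=100$ |
|---|---|---|---|---|---|
| $\mu_n$ | 0.564 | 1.163 | 1.539 | 2.249 | 2.508 |
| $c_n$ | 0.553 | 1.025 | 1.295 | 1.823 | 2.038 |
| $d=5$ | 3 / 4 | 6 / 6 | 8 / 7 | 10 / 10 | 13 / 11 |
| $d=10$ | 7 / 7 | 12 / 11 | 14 / 14 | 18 / 19 | 23 / 21 |
| $d=50$ | 29 / 29 | 48 / 52 | 58 / 66 | 92 / 92 | 109 / 103 |
| $d=100$ | 56 / 56 | 99 / 104 | 131 / 130 | 197 / 183 | 213 / 205 |
| $d=500$ | 274 / 278 | 542 / 514 | 701 / 648 | 884 / 913 | 1034 / 1020 |

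Theorem 1 is asymptotic and does not guarantee any accuracy at these sizes, but the agreement is close throughout. The theorem also explains why [14] found similar statistics for the minimization problem.

*Remark 1* We have proved only an upper bound for the variance. The sparse and polyhedral families of [14, Tables 2–4] are not covered by our model. This leaves two questions.

**Question 1.** *For fixed $n$, does $(N-c_nd)/d^{3/4}$ have a nondegenerate normal limit?*

**Question 2.** *Is the expected number of iterations still linear in $d$ when each row has a bounded number of nonzero entries?*

## Appendix

*Proof of Lemma 3* We use Cramér's exponential tilting, see [13]. Conditioning on one entry removes one term from the sum and shifts $y$ by $\tilde O(1)$, so both cases can be treated together. Put

$$\chi(z)=\mathbb Ee^{z(\xi-m)},\qquad s^2=\sigma^2\sum_jw_j^2=\sigma^2d+\tilde O(\sqrt d),\qquad h=y/s^2=\tilde O(d^{-1/2}).$$

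By Fourier inversion for the tilted law, the density at $y$ equals

$$\frac1{2\pi}\int_{\mathbb R}e^{-(h+\mathrm i\tau)y}\prod_j\chi\big((h+\mathrm i\tau)w_j\big)\,d\tau .$$

For small $z$ we have $\ln\chi(z)=\sigma^2z^2/2+O(|z|^3)$. Also $\max_j|w_j|\lesssim1$ and $\sum_j|w_j|^3\lesssim d$. Hence, for $|\tau|\le L/\sqrt d$, the integrand is

$$\exp\Big(-\frac{y^2}{2s^2}-\frac{s^2\tau^2}2\Big)\big(1+\tilde O(d^{-1/2})\big).$$

This range contributes $\psi(y)(1+\tilde O(d^{-1/2}))$.

The ratio $\chi((h+\mathrm i\tau)w_j)/\chi(hw_j)$ is the characteristic function of a variable $\zeta_j$. For at least $d/2$ indices we have $w_j\in[\frac12,2]$, and then $\zeta_j$ has bounded support and bounded density, uniformly in $j$. By Plancherel's theorem, these ratios have bounded $L^2$ norms. Their moduli are at most $\exp(-c\min\{\tau^2,1\})$. Indeed, for an independent copy $\zeta_j'$, the number $\tau(\zeta_j-\zeta_j')$ is at distance at least $c\min\{|\tau|,1\}$ from $2\pi\mathbb Z$ with probability at least $1/2$.

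Use two of these factors for integrability and the others for decay. The range $|\tau|>L/\sqrt d$ then contributes at most $Ce^{-cL^2}e^{-y^2/(2s^2)}$, which is absorbed by the error term. $\square$

*Proof of Lemma 4* Integrate Lemma 3 with $w=e$, and use Hoeffding's inequality beyond $L^2\sqrt d$. At points $|y|\le\sigma L\sqrt d$, both tails of $R_p$ equal those of $\Psi$ up to a factor $1+\tilde O(d^{-1/2})$. Let $F$ be the distribution function of $R_p$, and put $G_p=\Phi^{-1}(F(R_p))$. These are independent standard normal variables, ordered in the same way as the $R_p$. The derivative of $-\ln(1-\Phi)$ is bounded away from zero on $[-1,\infty)$. Using this and its mirror image, we get w.o.p.

$$|R_p|\le\sigma L\sqrt d,\qquad R_p=\sigma\sqrt d\,G_p+\tilde O(1).$$

(a) The formula for $\mathbb E\delta_t$ and the upper bound for $\delta_t$ follow at once. Next, w.o.p. $\sigma\sqrt d\,\omega_p=\varphi(G_{p^-})(1+\tilde O(d^{-1/2}))$, and integration by parts gives

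$$\mathbb E\varphi(G_{p^-})=\int\varphi\,d(\Phi^{n-1})=\int z\varphi(z)\Phi(z)^{n-1}dz=\frac{\mu_n}n .$$

The variables $\delta_u$ are independent, and each exceeds $c/\sqrt d$ with probability at least $c$. Chernoff's bound gives the last assertion.

(b) W.o.p. the numbers $y$ in question satisfy $|y|\le L\sqrt d$. For $z=y/(\sigma\sqrt d)$, we need $n\varphi(z)\le\sigma L^4\Phi(z)$. If $n\le4L^2$, this follows from $\varphi(z)/\Phi(z)\le1+|z|\le2L$. Otherwise define $z_0$ by $1-\Phi(z_0)=L^2/n$, so that $\frac12<z_0\le\sqrt{2L}$. The maximum of $n-1$ independent normal variables is below $z_0$ with probability at most $e^{-L^2/2}$. Hence w.o.p. $z\ge z_0-C/L>0$, and then

$$\Phi(z)\ge\tfrac12,\qquad \varphi(z)\le C\varphi(z_0)\le C(1+z_0)L^2/n .$$

(c) By Lemma 3, the probability of the interval $[y-\eta,y]$ is at most $2\eta\psi(y)$, and that of $[-L^2\sqrt d,y]$ is at least $\Psi(y)/2$. It remains to use the regularity of $y$. $\square$

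*Proof of Proposition 4* In this proof $L=\ln nd$. Since $N\le n^d\le e^{dL}$, the complement of $\mathcal E$ contributes at most $1$ to $\mathbb EN^4$. From now on we assume $\mathcal E$ and fix a nonempty stage $t$.

Let $x=1+\max_p|R_p|/\sqrt d$, so that $x\le1+\sqrt d$. By Lemma 2(a), all scores at leading eigenvectors are $\tilde O(x\sqrt d)$. As in Proposition 3, the matrix $A'$ obtained at the first iteration of the stage has gaps at most $\eta=L^Cxd^{-1/2}$. Let $k$ be the number of rows in which $A'$ differs from $A_t$, and let $J$ be the number of rows $i\le t$ that are not regular at stage $t$. Then

$$\|g(A')\|_1\le k\eta,\qquad k\le J+K_t(\eta).$$

For $A\in\mathcal A_t$ with left leading eigenvector $u_A$, we have

$$(u_A,g(A))=\big(\rho(A_t)-\rho(A)\big)(u_A,v_t),\qquad (u_A,v_t)=d+\tilde O(1).$$

The spectral radius increases along the run. So every matrix $A$ of this stage, from $A'$ on, satisfies

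$$(u_A,g(A))\le2(u_{A'},g(A'))\le2(1+L^2)k\eta .$$

All entries of $u_A$ are positive, and all but at most $4L^4$ of them are at least $1/2$. Hence at most $4L^4+k/L$ options used by $A$ have gaps above $\eta'=L^4\eta$. These options can be chosen in at most $(nd+1)^{4L^4+k/L}\le e^{8L^5+2k}$ ways. The remaining rows can be chosen in at most $n^J2^{K_t(\eta')}$ ways. Since the matrices never repeat,

$$M_t\le\exp\big(8L^5+2LJ+3K_t(\eta')\big).$$

By Lemma 2(a),(b), $\|T_{\mathcal A_t}v_t-T_{\mathcal A_t}e\|\le L^3\sqrt d$. So in all but at most $L^8$ of the first $t$ rows, the best score is within $\sqrt d/L$ of $R_i^*$. Thus $J\le L^8+J_0$, where $J_0$ is the number of rows for which some number within $\sqrt d/L$ of $R_i^*$ is not regular. By Lemma 4(b), $J_0$ is binomial with success probability at most $e^{-cL^2}$. Hence $\mathbb Ee^{24LJ_0}\le2$.

Finally, split the expectation according to the value $y=\lceil x\rceil$, which lies between $2$ and $2+\sqrt d$ almost surely. For each $y$, the number $\eta'$ is bounded by a deterministic quantity $\tilde O(yd^{-1/2})$, to which (4) applies. Moreover, $\mathbb P(x>y-1)\le2nd\,e^{-2(y-2)^2}$ by Hoeffding's inequality. Hölder's inequality with three factors gives

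$$\mathbb EM_t^4\mathbf 1_{\mathcal E}\le\sum_{y\ge2}\exp\Big(L^Cy-\tfrac23(y-2)^2\Big)\le\exp\tilde O(1).$$

Since $N^4\le d^3\sum_tM_t^4$, the proposition follows. $\square$
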